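\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}

\title{\bf Private Low-Rank Approximation from Weyl's Inequality:\\
A Short Proof of the Mangoubi--Vishnoi Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the rank-$k$ approximation of a $d\times d$ covariance matrix moves when Gaussian noise is added to the matrix.
Mangoubi and Vishnoi proved that, for noise of unit scale, the root-mean-square Frobenius error is
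$\tilde O(\sqrt{kd}\,\sigma_k/(\sigma_k-\sigma_{k+1}))$, where the $\sigma_i$ are the eigenvalues, and deduced a utility guarantee for differentially private low-rank approximation.
Their proof uses Dyson Brownian motion and eigenvalue rigidity.
Other known routes use contour integrals or $\sin\Theta$ theorems.
We give a half-page proof whose only inputs are Weyl's inequality and the standard bound on the norm of a Gaussian matrix.
The idea is to write the error with the perturbed eigenbasis on the left and the original eigenbasis on the right, where it occupies only $k$ rows and $k$ columns.
The proof covers real and complex noise, loses no logarithmic factors, and needs only that the $k$th gap is positive.
Independently, we give a short proof of their eigenvalue-gap theorem, also without logarithmic factors.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Let $M$ be a $d\times d$ positive semidefinite (PSD) matrix with eigenvalues $\sigma_1\ge\dots\ge\sigma_d\ge0$.
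Keeping the $k$ largest eigenvalues and replacing the others by zero gives its best rank-$k$ approximation $M_k$.
When $M=A^\top A$ is the covariance matrix of a data set $A$ with one row per person, one would like to publish an approximation to $M_k$ that reveals little about any one row.

Call $M$ and $M'$ \emph{neighbors} if $M'=M-uu^\top+vv^\top$ with $\|u\|_2,\|v\|_2\le1$.
A randomized algorithm $\mathcal A$ is \emph{$(\eps,\delta)$-differentially private} (see \cite{DR}) if
\[
\P(\mathcal A(M)\in S)\le e^{\eps}\,\P(\mathcal A(M')\in S)+\delta
\]
for all neighbors and all measurable $S$.
The Gaussian mechanism, analyzed for this problem by Dwork, Talwar, Thakurta and Zhang \cite{DTTZ}, forms $\hat M=M+E$ with a Gaussian matrix $E$ and releases $\hat M_k$.
The question is how large $\|\hat M_k-M_k\|_F$ is.
The answer involves the ratio
\begin{equation}\label{eq:kappa}
\kappa:=\frac{\sigma_k}{\sigma_k-\sigma_{k+1}}\ge1 \qquad (\text{with }\sigma_{d+1}:=0).
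\end{equation}

For noise of unit scale, Mangoubi and Vishnoi first obtained an error of order $\kappa\sqrt{kd}$ when each of the top $k$ gaps is large \cite{MV22}.
The main theorem of their later paper \cite[Theorem 2.3]{MV} gives $\tilde O(\kappa\sqrt{kd})$ for complex noise when only the $k$th gap is large.
They add the noise continuously and follow the error with It\^o calculus.
The resulting integrals contain inverse squared gaps, which they control by a new small-gap estimate based on eigenvalue rigidity.

Two deterministic results lead to bounds of the same order, and they are the closest work to ours.
Tran, Vishnoi and Vu \cite[Theorem 2.1]{TVV} prove $\|\hat M_k-M_k\|_2=O(\kappa\|E\|_2)$ when $4\|E\|_2\le\sigma_k-\sigma_{k+1}$, and apply this to the Gaussian mechanism.
They represent the error as a contour integral, bootstrap the resolvent identity, and estimate the integral along the sides of a rectangle.
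Earlier, Lyu and Wang \cite[Theorem 2.7]{LW} bounded the perturbation of the truncated singular value decomposition of a real matrix, with no condition on $\|E\|_2$.
Their Frobenius bound is $O(\kappa\sqrt k\|E\|_2)$.
Its proof uses a $\sin\Theta$ theorem, separate cases for small and large gaps, and an inequality for the singular values of a sum.

\paragraph{Our contributions.}
We prove the main theorem of \cite{MV} by showing directly that, for every Hermitian $E$,
\begin{equation}\label{eq:det}
\|\hat M_k-M_k\|_F\le(2\kappa+1)\sqrt{2k}\,\|E\|_2 .
\end{equation}
In view of \cite{LW,TVV}, the order of this bound is not new; the contribution is the proof.
It consists of one inequality between real numbers, applied to each entry of a matrix.
It never estimates an angle between eigenspaces or a resolvent, and it treats small and large perturbations at once.
The complete argument is in Section \ref{sec:main}.
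Unlike \cite{LW,TVV}, it concerns only the Frobenius norm.
There it gives the optimal factor up to an additive $3/2$ (Appendix \ref{app:tight}).

The small-gap estimate of \cite{MV} is thus unnecessary for low-rank approximation.
Because it is of interest in itself, we also give it a short proof (Section \ref{sec:gaps}).
Nothing else in the paper depends on that section.

\section{Main results}

For a Hermitian matrix $S$ with eigenvalues $s_1\ge\dots\ge s_d$ and orthonormal eigenvectors $u_1,\dots,u_d$, put $S_k:=\sum_{i\le k}s_iu_iu_i^*$, as in \cite{MV}.
Ties may be broken arbitrarily, and eigenvectors of real matrices are taken real.
We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms.
Let $W_1,W_2$ be independent $d\times d$ matrices with i.i.d.\ $N(0,1)$ entries.
The real ($\beta=1$) and complex ($\beta=2$) noise matrices are
\begin{equation}\label{eq:G}
G:=\begin{cases}W_1+W_1^\top,&\beta=1,\\
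(W_1+\mathfrak iW_2)+(W_1+\mathfrak iW_2)^*,&\beta=2.\end{cases}
\end{equation}

\subsection{Private low-rank covariance approximation}

For $\beta=2$, the following is Algorithm 1 of \cite{MV}.

\begin{algorithm}[ht]
\caption{Gaussian mechanism with real or complex noise}\label{alg}
\KwIn{A real PSD matrix $M$, $1\le k\le d$, $\eps>0$, $\delta\in(0,1)$, $\beta\in\{1,2\}$}
Put $T:=2\log(1.25/\delta)/\eps^2$ and draw $G$ as in \eqref{eq:G}\;
Form $\hat M:=M+\sqrt T\,G$\;
Return $Y$, the entrywise real part of $\hat M_k$\;
\end{algorithm}

\begin{theorem}[\bf Privacy and utility]\label{thm:private}
If $\sigma_k>\sigma_{k+1}$, the output of Algorithm \ref{alg} satisfies
\[
\sqrt{\E\|Y-M_k\|_F^2}\le 60\sqrt{kd}\cdot\frac{\sigma_k}{\sigma_k-\sigma_{k+1}}\cdot\frac{\sqrt{2\log(1.25/\delta)}}{\eps}.
\]
The algorithm is $(\eps,\delta)$-differentially private whenever $\eps\le\max\{1,2\log(1.25/\delta)\}$.
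For $\beta=1$, the matrix $Y$ has rank at most $k$.
For $\beta=2$, replacing $Y$ by a nearest real symmetric matrix of rank at most $k$ preserves privacy and at most doubles the error.
\end{theorem}

\noindent
This recovers \cite[Theorem 2.2]{MV} and is proved in Section \ref{sec:private}.
The statement there gives no range for $\eps$ and has no final rank reduction.
Remark \ref{rem:needed} shows that some bound on $\eps$, and for $\beta=2$ the rank reduction, are necessary.

\subsection{Low-rank approximation under Gaussian perturbations}

\begin{theorem}[\bf Main theorem]\label{thm:main}
Let $M\in\mathbb C^{d\times d}$ be Hermitian with eigenvalues $\sigma_1\ge\dots\ge\sigma_d\ge0$, and let $1\le k\le d$ satisfy $\sigma_k>\sigma_{k+1}$.
Let $T>0$, $\beta\in\{1,2\}$ and $\hat M:=M+\sqrt T\,G$. Then
\[
\sqrt{\E\|\hat M_k-M_k\|_F^2}\le 60\sqrt{kd}\cdot\frac{\sigma_k}{\sigma_k-\sigma_{k+1}}\cdot\sqrt T .
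\]
Moreover, for each $t>0$, we have $\|\hat M_k-M_k\|_F\le17\kappa\sqrt{kT}\,(2\sqrt d+t)$ with probability at least $1-2e^{-t^2/2}$.
\end{theorem}

\noindent
The proof is in Section \ref{sec:main}.
Theorem 2.3 of \cite{MV} is the first inequality for $\beta=2$, with a power of $(\log d)^{\log\log d}$ in place of the constant, under the additional hypotheses $\sigma_k-\sigma_{k+1}\ge4\sqrt{Td}$ and $\sigma_1\le d^{50}$.
Real noise and exponential tails were left open in \cite{MV}.
Both can also be obtained from the deterministic bounds of \cite{LW,TVV}.

\subsection{Eigenvalue gaps under Gaussian perturbations}

Write $g_i(S):=s_i-s_{i+1}$ for the $i$th eigenvalue gap of $S$.

\begin{theorem}[\bf Small gaps]\label{thm:gaps}
Let $M$ be any real symmetric ($\beta=1$) or Hermitian ($\beta=2$) $d\times d$ matrix. For all $1\le i<d$ and $s>0$,
\[
\P\Big(g_i(M+G)\le\frac{s}{16\sqrt d}\Big)\le s^{\beta+1}.
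\]
\end{theorem}

\noindent
The proof is in Section \ref{sec:gaps}.
Theorem 2.4 of \cite{MV} has $(\log d)^{L\log\log d}$, for a universal constant $L$, in place of $16$, and an extra term $d^{-1000}$ on the right.

\section{Preliminaries}

\subsection{Matrix inequalities}

Theorem \ref{thm:main} uses only the next two textbook facts.

\begin{lemma}[\bf Weyl's inequality; {\cite[Corollary III.2.6]{Bhatia}}]\label{lem:weyl}
If $M$ and $E$ are Hermitian, the $i$th largest eigenvalues of $M$ and $M+E$ differ by at most $\|E\|_2$.
\end{lemma}

\begin{lemma}[\bf Norm of a Gaussian matrix; {\cite[Theorem II.13]{DS}}]\label{lem:norm}
If $W\in\mathbb R^{d\times d}$ has i.i.d.\ $N(0,1)$ entries, then $\P(\|W\|_2>2\sqrt d+t)\le e^{-t^2/2}$ for all $t>0$.
\end{lemma}

\subsection{Facts used only for Theorem \ref{thm:gaps}}

The ordered eigenvalues of $G$ have density proportional to
\begin{equation}\label{eq:density}
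\prod_{a<c}(\eta_a-\eta_c)^\beta\,\exp\Big(-\frac18\sum_a\eta_a^2\Big)
\qquad\text{on }\{\eta_1>\dots>\eta_d\};
\end{equation}
see \cite[Theorem 2.5.2]{AGZ}.
Given independent standard Brownian motions $b_1,\dots,b_d$ and a strictly ordered starting point, Dyson's equations
\begin{equation}\label{eq:dyson}
\dd\gamma_a=2\,\dd b_a+2\beta\sum_{c\ne a}\frac{\dd t}{\gamma_a-\gamma_c},\qquad 1\le a\le d,
\end{equation}
have a unique strong solution, and it remains strictly ordered.
If $\gamma(0)$ is the spectrum of $M$, then $\gamma(1)$ is distributed as the spectrum of $M+G$ \cite[Theorem 4.3.2 and Lemma 4.3.3]{AGZ}.
Both formulas have been rescaled to match \eqref{eq:G}.
We also use Cauchy interlacing \cite[Corollary III.1.5]{Bhatia}, and Pr\'ekopa's theorem \cite{Prekopa} that integrating out some variables of a log-concave function leaves a log-concave function.

\section{Overview of proofs}

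\subsection{Using two eigenbases}

Let $v_j$ and $\hat v_i$ be eigenvectors of $M$ and $\hat M$, with eigenvalues $\sigma_j$ and $\hat\sigma_i$. For any function $f$,
\[
\hat v_i^*\big(f(\hat M)-f(M)\big)v_j=\big(f(\hat\sigma_i)-f(\sigma_j)\big)\,\hat v_i^*v_j .
\]
This identity is classical.
It underlies the Hoffman--Wielandt theorem \cite{HW} and the inequality $\|f(\hat M)-f(M)\|_F\le\mathrm{Lip}(f)\|E\|_F$; see \cite{Kittaneh} and \cite[Section VII.5]{Bhatia}.
That inequality does not suffice here, for two reasons.
The noise can move eigenvalues across the gap, so no single $f$ need truncate both matrices.
Also, $\|G\|_F$ has order $d$, whereas we want $\sqrt{kd}$.

For the first problem, we use the Lipschitz property only on the spectrum of $M$, where truncation has constant $\kappa$, and move to the spectrum of $\hat M$ by Weyl's inequality.
For the second, we note that the entries with $i,j>k$ vanish, so only $k$ rows and $k$ columns need to be counted.

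Difference quotients of the truncated eigenvalues also appear in the stochastic differential equation of \cite{MV}, who use the fact that they equal $1$ for $i,j\le k$.
Inverse gaps enter their proof through the drift terms.
Comparing $M$ with $\hat M$ in one step produces no such terms.

\subsection{Reducing small gaps to the mean gap}

For Theorem \ref{thm:gaps}, we follow \cite{MV} in reducing to $M=0$ by a coupling.
In place of rigidity we then use the log-concavity of \eqref{eq:density}, which has been applied to gaps by Baslingker, Krishnapur and Madiman \cite{BKM} and by Johnston \cite{Johnston}.
Log-concavity persists when the factor $(\eta_i-\eta_{i+1})^\beta$ is removed.
As a result, the lower tail of a gap is controlled by its mean.
We bound the mean with the eigenvector identity for minors used by Nguyen, Tao and Vu \cite{NTV}.

\section{Private approximation: Proof of Theorem \ref{thm:private}}\label{sec:private}

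\paragraph{Privacy.}
This is the usual calculation for the Gaussian mechanism \cite[Appendix A]{DR}.
For either $\beta$, the output is a function of $X:=M+\sqrt T(W_1+W_1^\top)$ and the independent matrix $W_2$, so it suffices to show that $X$ is private.
On the real symmetric matrices with the Frobenius inner product, $X$ is Gaussian with mean $M$ and variance $4T$ in every direction.
Put $\ell:=\log(1.25/\delta)$, and let $M'\ne M$ be a neighbor of $M$.
Since $\|uu^\top-vv^\top\|_F^2\le2$, we have
\[
\mu:=\frac{\|M-M'\|_F}{2\sqrt T}\le\frac{\eps}{2\sqrt\ell}.
\]
On input $M$, the log-likelihood ratio of $M$ against $M'$ is distributed as $\mu^2/2+\mu Z$ with $Z\sim N(0,1)$.
The privacy inequality therefore holds with additive term
\[
\P(\mu^2/2+\mu Z>\eps)\le\P(Z>\tau),\qquad \tau:=2\sqrt\ell-\frac{\eps}{4\sqrt\ell}.
\]
If $\eps\le2\ell$, then $\tau\ge\sqrt{2\ell}$, and this term is at most $e^{-\ell}\le\delta$.
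If $2\ell<\eps\le1$, then $\delta>1/2$, while $\tau>0$ because $\ell>\log1.25>1/8$.
The term is then at most $1/2<\delta$.

\paragraph{Utility and rank.}
Since $M_k$ is real, $\|Y-M_k\|_F\le\|\hat M_k-M_k\|_F$, and Theorem \ref{thm:main} gives the error bound.
For $\beta=1$ we have $Y=\hat M_k$, which has rank at most $k$.
For $\beta=2$, let $Y'$ be a real symmetric matrix of rank at most $k$ nearest to $Y$.
It depends only on $Y$, so it is private.
Also $\|Y'-Y\|_F\le\|M_k-Y\|_F$, whence $\|Y'-M_k\|_F\le2\|Y-M_k\|_F$. \qed

\begin{remark}[\bf The two qualifications]\label{rem:needed}
Taking real parts can double the rank: for $v=(1,\mathfrak i)^\top$, the real part of $vv^*$ is the identity.
Next, fix $\delta$, let $d=k=1$, and let $\eps\to\infty$.
On input $M=2$, the probability that $Y>3/2$ tends to $1$.
On the neighboring input $M'=1$, it is at most $e^{-\eps^2/(64\ell)}=o(e^{-\eps})$.
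So the algorithm, with this value of $T$, is not private for all $\eps$.
\end{remark}

\section{Gaussian perturbations: Proof of Theorem \ref{thm:main}}\label{sec:main}

\begin{lemma}[\bf Deterministic bound]\label{lem:det}
Let $M$ be PSD with $\sigma_k>\sigma_{k+1}$, let $E$ be Hermitian, and let $\hat M=M+E$.
Then $\|\hat M_k-M_k\|_F\le(2\kappa+1)\sqrt{2k}\,\|E\|_2$.
\end{lemma}

\begin{proof}
Write $M=V\operatorname{diag}(\sigma_i)V^*$ and $\hat M=\hat V\operatorname{diag}(\hat\sigma_i)\hat V^*$, with $V,\hat V$ unitary and the eigenvalues in decreasing order.
Put $\lambda_i:=\sigma_i\mathbf 1_{i\le k}$, $\hat\lambda_i:=\hat\sigma_i\mathbf 1_{i\le k}$ and $\nu:=\|E\|_2$.

For all $i,j$ we have $|\lambda_i-\lambda_j|\le\kappa|\sigma_i-\sigma_j|$.
This is clear if $i,j\le k$ or $i,j>k$.
If $i\le k<j$, it follows from $\sigma_j/\sigma_i\le\sigma_{k+1}/\sigma_k=1-1/\kappa$.
Using Weyl's inequality twice, we get
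\begin{equation}\label{eq:scalar}
|\hat\lambda_i-\lambda_j|\le\nu+\kappa|\sigma_i-\sigma_j|\le(\kappa+1)\nu+\kappa|\hat\sigma_i-\sigma_j|.
\end{equation}

Let $C:=\hat V^*V$, $F:=\hat V^*(\hat M-M)V$ and $D:=\hat V^*(\hat M_k-M_k)V$. Then
\[
F_{ij}=(\hat\sigma_i-\sigma_j)C_{ij},\qquad D_{ij}=(\hat\lambda_i-\lambda_j)C_{ij},
\]
so multiplying \eqref{eq:scalar} by $|C_{ij}|$ gives
\[
|D_{ij}|\le(\kappa+1)\nu\,|C_{ij}|+\kappa\,|F_{ij}|.
\]
The rows and columns of the unitary matrix $C$ have Euclidean length $1$, and those of $F$ have length at most $\|F\|_2=\nu$.
Hence every row and column of $D$ has length at most $(2\kappa+1)\nu$.
Since $D_{ij}=0$ when $i,j>k$, the first $k$ rows and the first $k$ columns contain all nonzero entries of $D$.
Therefore $\|\hat M_k-M_k\|_F^2=\|D\|_F^2\le2k\,(2\kappa+1)^2\nu^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:det} with $E=\sqrt T\,G$.
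Since $2\kappa+1\le3\kappa$ and $\|G\|_2\le2\|W_1\|_2+2\|W_2\|_2$,
\[
\|\hat M_k-M_k\|_F\le6\sqrt2\,\kappa\sqrt{kT}\,\big(\|W_1\|_2+\|W_2\|_2\big).
\]
Lemma \ref{lem:norm} and a union bound give the tail estimate, as $12\sqrt2<17$.
Integrating the tail in that lemma gives $\E(\|W_j\|_2-2\sqrt d)_+^2\le2$, so $(\E\|W_j\|_2^2)^{1/2}\le(2+\sqrt2)\sqrt d$.
The mean-square estimate follows, as $12\sqrt2\,(2+\sqrt2)<60$.
\end{proof}

\section{Eigenvalue gaps: Proof of Theorem \ref{thm:gaps}}\label{sec:gaps}

\subsection{Reduction to the zero matrix}

The next statement is a form of the gap comparison lemma of \cite{MV}.
Monotonicity of the gap dynamics was also used by Tsai \cite{Tsai}.
We prove it by the standard positivity argument for cooperative differential equations.

\begin{lemma}[\bf Comparison]\label{lem:compare}
For $M$ as in Theorem \ref{thm:gaps} and all $s>0$, we have $\P(g_i(M+G)\le s)\le\P(g_i(G)\le s)$.
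\end{lemma}

\begin{proof}
Suppose first that $M$ has distinct eigenvalues, and let $0<\theta<1$.
Run \eqref{eq:dyson} from the spectra of $\theta M$ and $M$ with the same Brownian motions.
Let $x(t),y(t)\in(0,\infty)^{d-1}$ be the respective vectors of gaps.
The drift of the $a$th gap is
\[
f_a(x)=\frac{4\beta}{x_a}-2\beta\sum_{c\ne a,a+1}\frac{x_a}{\rho_{ac}(\rho_{ac}+x_a)},
\]
where $\rho_{ac}$ is the distance from particle $c$ to the nearer of particles $a$ and $a+1$.
Each $\rho_{ac}$ is a sum of gaps other than $x_a$, so the Jacobian matrix $\nabla f$ is nonnegative off the diagonal.

The noise cancels in $z:=y-x$.
Thus $z'=J(t)z$, where $J(t):=\int_0^1\nabla f(x(t)+rz(t))\,\dd r$ is continuous on $[0,1]$.
For each sample path, choose $K$ so that $J(t)+KI$ is entrywise nonnegative on $[0,1]$.
Then $w:=e^{Kt}z$ solves $w'=(J+KI)w$ with $w(0)=(1-\theta)y(0)\ge0$.
All its Picard iterates are nonnegative, so $y(1)\ge x(1)$. By Weyl's inequality,
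\[
\P(g_i(M+G)\le s)\le\P(g_i(\theta M+G)\le s)\le\P(g_i(G)\le s+2\theta\|M\|_2).
\]
Now let $\theta\downarrow0$.
A general $M$ lies within $\theta$, in spectral norm, of a matrix with distinct eigenvalues.
This gives $\P(g_i(M+G)\le s)\le\P(g_i(G)\le s+2\theta)$, and we again let $\theta\downarrow0$.
\end{proof}

\subsection{The gap bound for the zero matrix}

\begin{lemma}[\bf Lower tail from the mean]\label{lem:logconcave}
Let $X>0$ have density $x^\beta h(x)$, where $h$ is positive and log-concave on $(0,\infty)$.
Then $\P(X\le s)\le(2es/\E X)^{\beta+1}$ for all $s>0$.
\end{lemma}

\begin{proof}
By log-concavity and integrability, $h$ is locally Lipschitz and decays exponentially at infinity.
Moreover $q:=-h'/h$ is nondecreasing, where $h'$ is the right derivative.
Put $c:=\E X/2$, so that $\E(X-c)_+\ge c$.
If $q(c)>0$, integration by parts gives
\[
c\,q(c)\le\E\big[(X-c)_+\,q(X)\big]
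=-\int_c^\infty(x-c)x^\beta h'(x)\,\dd x
=\int_c^\infty\Big(1+\beta\,\frac{x-c}{x}\Big)x^\beta h(x)\,\dd x\le\beta+1.
\]
So, whatever the sign of $q(c)$, we have $q\le(\beta+1)/c$ on $(0,c]$.
Hence $h(\theta x)\le e^{\beta+1}h(x)$ for $0<x\le c$ and $0<\theta\le1$.
For $s\le c$, take $\theta=s/c$ to get
\[
\P(X\le s)=\theta^{\beta+1}\int_0^c x^\beta h(\theta x)\,\dd x\le(e\theta)^{\beta+1}.
\]
For $s>c$ the claimed bound exceeds $1$.
\end{proof}

\begin{lemma}[\bf Mean gap]\label{lem:mean}
For $1\le i<d$, we have $\E\,g_i(G)\ge1/\sqrt{8d}$.
\end{lemma}

\begin{proof}
Write $G=\left(\begin{smallmatrix}a&w^*\\ w&G'\end{smallmatrix}\right)$ with $a$ a scalar.
Let $\mu$ be the $i$th largest eigenvalue of $G'$, with a unit eigenvector $v$ depending only on $G'$.
Let $(u_1,u')$ be a unit eigenvector of $G$ for its $i$th largest eigenvalue $\eta_i$.
Multiplying $wu_1+G'u'=\eta_iu'$ by $v^*$ gives $(v^*w)u_1=(\eta_i-\mu)v^*u'$.
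By interlacing, $\eta_i\ge\mu\ge\eta_{i+1}$, so
\[
g_i(G)\ge|v^*w|\,|u_1|.
\]
Let $\zeta$ be a standard real ($\beta=1$) or complex ($\beta=2$) Gaussian vector in dimension $d$, with $\E|\zeta_1|^2=1$.
Since $w$ is independent of $G'$, the variable $|v^*w|$ has the law of $\sqrt{2\beta}\,|\zeta_1|$.
By orthogonal or unitary invariance of $G$, the variable $|u_1|$ has the law of $|\zeta_1|/\|\zeta\|_2$.

With $\gamma_0=0.577\ldots$ denoting Euler's constant, $\E\log|\zeta_1|$ equals $-(\gamma_0+\log2)/2$ for $\beta=1$ and $-\gamma_0/2$ for $\beta=2$.
Both values exceed $-\log2$.
Two applications of Jensen's inequality now give
\[
\log\E\,g_i(G)\ge\tfrac12\log(2\beta)+2\,\E\log|\zeta_1|-\E\log\|\zeta\|_2
\ge\tfrac12\log2-2\log2-\tfrac12\log d=-\tfrac12\log(8d).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gaps}]
Express \eqref{eq:density} in the linear coordinates given by the $d-1$ gaps and $\eta_d$.
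It is the $\beta$th power of the $i$th gap times a positive log-concave function on $(0,\infty)^{d-1}\times\mathbb R$.
By Pr\'ekopa's theorem, $g_i(G)$ satisfies the hypothesis of Lemma \ref{lem:logconcave}.
Lemmas \ref{lem:compare}--\ref{lem:mean} therefore yield
\[
\P\Big(g_i(M+G)\le\frac{s}{16\sqrt d}\Big)\le\Big(\frac{2e\sqrt8}{16}\,s\Big)^{\beta+1}\le s^{\beta+1}.\qedhere
\]
\end{proof}

\appendix

\section{Tightness of Lemma \ref{lem:det}}\label{app:tight}

Let $d\ge2k$, $\kappa\ge1$ and $\nu>1/2$, and take
\[
M=\operatorname{diag}\big(\kappa I_k,\ (\kappa-1)I_k,\ 0\big),\qquad
E=\operatorname{diag}\big(-\nu I_k,\ \nu I_k,\ 0\big).
\]
The ratio \eqref{eq:kappa} equals $\kappa$, and $\|E\|_2=\nu$.
The $k$ largest eigenvalues of $M+E$ lie in the second block, so
\[
\|\hat M_k-M_k\|_F^2=k\kappa^2+k(\kappa-1+\nu)^2\ge2k\big(\kappa-\tfrac14\big)^2 .
\]
Letting $\nu\downarrow1/2$ shows that the factor $2\kappa+1$ in \eqref{eq:det} cannot be replaced by any number smaller than $2\kappa-\frac12$.

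\end{document}
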